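# Unbiased Synthesis of Bellman Inequalities from Independent Transitions of Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines which Bellman inequalities of an unknown affine system can be estimated without bias at a state-input pair that was never visited. The data are $d$ transitions whose state-input pairs are independent of the additive noise, which is i.i.d. with unknown law. We show that the admissible features are exactly the polynomials in the state up to a certain degree, which is at most $d!-1$. With $n$ states and $m$ inputs, the usual rank condition guarantees degree $d-n-m$ at all pairs, and this is sharp. Almost every dataset reaches degree at least $(d!)^{1/(n+m)}/d-1$ and, for fixed $n$ and $m$, the best datasets reach $(d!)^{1-o(1)}$. If no bound is placed on the variance, the shortest dataset for degree $k$ thus has length $(1+o(1))\ln k/\ln\ln k$.

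## I. Introduction

The linear programming (LP) formulation of optimal control goes back to Manne [1]. It describes the value function as the largest function that satisfies one Bellman inequality per state-input pair. On continuous spaces, the unknown function is restricted to the span of finitely many features [2], often polynomials [3], [4]. For a stochastic system, each inequality contains an expectation over the next state. Without a model, this is commonly estimated by resetting the system to the pair of interest many times [5], [6], which a physical plant seldom allows.

Linear structure offers an alternative. In the spirit of Willems' fundamental lemma [7], the authors in [8] and [9] synthesize new transitions by combining recorded ones with a weight vector $\alpha$. For affine systems, [9] shows that a rank condition on the data (see also [10]) gives access to every state-input pair. The synthesized noise has the correct mean, but its covariance is multiplied by $\|\alpha\|_2^2$. The inequalities are therefore biased. In [9] the bias is tolerated by keeping $\|\alpha\|_2$ fixed, because for quadratic costs the optimal policy does not depend on the covariance. Other costs lack this property.

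We ask whether the bias can be removed. *For which features, and from how many transitions, can the true inequality at an unvisited pair be estimated without bias?*

The closest results belong to statistics. Unbiased estimation from an i.i.d. sample was characterized by Halmos [11], and [12] applies his theory to Bellman updates sampled at the pair of interest. In linear regression, unbiased estimators of the noise cumulants up to order four are constructed from residuals in [13]–[15]. Unbiased estimators of the regression coefficients are surveyed and characterized in [16]. To our knowledge, neither the class of features that admit an unbiased estimator at a new design point nor the required sample size has been determined.

We work with transitions whose state-input pairs are independent of the i.i.d. noise, and obtain three groups of results.

- In Section III, we prove that only polynomials of degree below $d!$ can be synthesized at an unvisited pair, and give an exact test for the attainable degree. Whenever an unbiased estimator exists, a signed combination of the estimators in [9] is unbiased as well.
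- In Section IV-A, we show that the rank condition guarantees degree $d-n-m$ and, in general, no more. For fixed degree, bounded well-conditioned data and noise with enough moments, variance $O(1/d)$ is attainable.
- In Sections IV-B and IV-C, we show that for fixed $n,m$ the degree grows like a power of $d!$ for almost every dataset, and we construct datasets that attain the optimal exponent.

**Notation.** We write $[h]=\{1,\dots,h\}$. The vectors $\mathbf 1$ and $e_i$ are the all-ones and coordinate vectors, and $\Pi$ always denotes a $d\times d$ permutation matrix. The power sums of $\alpha\in\mathbb R^d$ are $s_j(\alpha)=\sum_i\alpha_i^j$. Functions that agree almost everywhere are identified.

## II. Bellman Inequalities at Unvisited Pairs

This section fixes the data model, shows why the bias matters beyond quadratic costs, and defines the estimators under study.

### A. Dynamics and Data

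Consider the system $x^+=Ax+Bu+c+\psi$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $n,m\ge1$. The law of $\psi$, including its mean, is unknown, so we absorb $c$ into $\psi$. With $p=n+m$, $z=(x,u)$ and $M=[A\;\;B]$, the dynamics reads $x^+=Mz+\psi$. For a stage cost $\ell$ and a discount factor $\gamma\in(0,1)$, the constraints of the relaxed LP [6], [9] are

$$q(z)\le \ell(z)+\gamma\,\mathbb E[q(Mz+\psi,w)]\qquad\forall (z,w)\in\mathbb R^p\times\mathbb R^m. \tag{1}$$

The unknown coefficients in (1) have the form $\mathbb E[g(Mz+\psi)]$, where $g:\mathbb R^n\to\mathbb R$ is a feature with $w$ held fixed. The same form appears in the LP for the value function.

A dataset of length $d$ consists of $Z=[z_1\cdots z_d]\in\mathbb R^{p\times d}$ and

$$X^+=MZ+\Psi, \tag{2}$$

where $Z$ is deterministic and the columns of $\Psi$ are independent copies of $\psi$. We assume this model throughout. By conditioning, it covers any random $Z$ independent of $\Psi$. An example is the set of transitions made at one time step by $d$ independent rollouts, whose states need not be chosen. It does not cover consecutive transitions of a single trajectory. The moment computation in [9, Lemma 1] also treats $\alpha$ as nonrandom.

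### B. The Bias of a Single Combination

If $Z\alpha=z$ and $\mathbf 1^\top\alpha=1$, then $X^+\alpha=Mz+\Psi\alpha$ is a transition from $z$ with noise $\Psi\alpha$. The estimator of [9] is $g(X^+\alpha)$.

Consider $x^+=u+\psi$ and $\ell=x^4+u^2$, where $\psi$ is bounded and has zero mean, variance $\mu_2$ and third moment $\mu_3\neq0$. The optimal input minimizes $u^2+\gamma\mathbb E[(u+\psi)^4]$, so it is the unique real root of

$$u+2\gamma(u^3+3\mu_2u+\mu_3)=0 .$$

Replacing $\psi$ by $\Psi\alpha$ multiplies $\mu_2$ by $s_2(\alpha)$ and $\mu_3$ by $s_3(\alpha)$. Even with the correct variance, $s_2=1$, the policy changes unless $s_3=1$. These two equations give $\sum_i\alpha_i^2(1-\alpha_i)=0$ with $|\alpha_i|\le1$. They force $\alpha=e_i$ for some $i$, that is, a recorded transition.

### C. Unbiased Synthesis

**Definition 1 (Synthesizable feature).** A locally integrable $g:\mathbb R^n\to\mathbb R$ is *synthesizable* at $z$ from $Z$ if there exist a locally integrable $T:\mathbb R^{n\times d}\to\mathbb R$ and a nonempty open set $\mathcal M\subseteq\mathbb R^{n\times p}$ such that

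$$\mathbb E[T(X^+)]=\mathbb E[g(Mz+\psi)] \tag{3}$$

for all $M\in\mathcal M$ and all noise laws with a smooth, compactly supported density.

This requirement is weak. The estimator may depend arbitrarily on $g$, $Z$ and $z$, and $\mathcal M$ may be a tiny neighborhood of a nominal model. Our negative results refer to Definition 1, while our constructions satisfy the following stronger one.

**Definition 2 (Synthesis rule).** A *rule of degree $k$* at $z$ is a finite family of weights $\lambda_l\in\mathbb R$ and nodes $\alpha^{(l)}\in\mathbb R^d$, with $\mathbf 1^\top\alpha^{(l)}=1$, such that

$$T(X^+)=\sum_l\lambda_l\,g(X^+\alpha^{(l)}) \tag{4}$$

satisfies (3) for all polynomials $g$ of degree at most $k$, all $M$, and all noise laws with finite $k$-th moments.

Suppose $q$ is a polynomial of degree at most $k$ in the state. A rule replaces the expectation in (1) by $\sum_l\lambda_l\,q(X^+\alpha^{(l)},w)$. The constraint stays linear in $q$, and its mean is the true constraint for every $w$ and every stage cost. As in [9], this concerns the constraints. We do not claim that the optimizer of a sampled LP is unbiased.

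## III. Characterization of the Synthesizable Features

Here we reduce the existence of an unbiased estimator to finite-dimensional linear algebra.

Let $\mathcal S_k$ be the space of real polynomials $P(\alpha,\zeta)$ on $\mathbb R^d\times\mathbb R^p$ that are homogeneous of total degree $k$ and symmetric in $\alpha$. We call $P\in\mathcal S_k$ a *relation* of degree $k$ if $P(\alpha,Z\alpha)=0$ for all $\alpha$. By symmetry, a relation satisfies

$$P(\alpha,Z\Pi\alpha)=P(\Pi\alpha,Z\Pi\alpha)=0\qquad\forall\,\alpha,\ \Pi. \tag{5}$$

**Theorem 1 (Synthesis criterion).** *For any $Z$, $z$ and $k\ge1$, the following are equivalent.*

*(i) There is a rule of degree $k$ at $z$.*

*(ii) Some feature that is not a polynomial of degree less than $k$ is synthesizable at $z$.*

*(iii) Every relation $P$ of degree $k$ satisfies $P(e_1,z)=0$.*

*Proof.* (i) ⇒ (ii). Apply the rule to a monomial of degree $k$.

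(iii) ⇒ (i). Consider the linear functionals $P\mapsto P(\alpha,Z\alpha)$ on $\mathcal S_k$, indexed by the vectors $\alpha$ with $\mathbf 1^\top\alpha=1$. A homogeneous polynomial that vanishes on this hyperplane is zero, so their common kernel is the space of relations. By (iii), the functional $P\mapsto P(e_1,z)$ vanishes on that kernel. Since $\mathcal S_k$ is finite dimensional, there are finitely many $\lambda_l,\alpha^{(l)}$ with

$$\sum_l\lambda_l\,P(\alpha^{(l)},Z\alpha^{(l)})=P(e_1,z)\qquad\forall P\in\mathcal S_k. \tag{6}$$

Let $g$ be a homogeneous polynomial of degree $j\le k$, and set

$$P(\alpha,\zeta)=(\mathbf 1^\top\alpha)^{k-j}\,\mathbb E[g(M\zeta+\Psi\alpha)].$$

The columns of $\Psi$ are i.i.d., so $P\in\mathcal S_k$. For this $P$, identity (6) is (3) with the estimator (4). Linearity in $g$ gives (i).

(ii) ⇒ (iii). Suppose that a relation $P$ of degree $k$ has $P(e_1,z)\ne0$, and let $g,T,\mathcal M$ be as in Definition 1. We show that $g$ is a polynomial of degree less than $k$.

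Fix a smooth, compactly supported density $\varphi$ on $\mathbb R^n$. Let $\Xi=[\xi_1\cdots\xi_d]$ have independent columns with density $\varphi$, and define the smooth functions

$$T_\varphi(V)=\mathbb E[T(V+\Xi)],\qquad g_\varphi(y)=\mathbb E[g(y+\xi_1)].$$

Given $Y=[y_1\cdots y_d]$ and a probability vector $t\in\mathbb R^d$, apply (3) to the density $\sum_it_i\varphi(\cdot-y_i)$. This yields

$$\sum_{i_1,\dots,i_d}t_{i_1}\cdots t_{i_d}\,T_\varphi\big(MZ+[y_{i_1}\cdots y_{i_d}]\big)=(\mathbf 1^\top t)^{d-1}\sum_it_i\,g_\varphi(Mz+y_i).$$

Both sides are homogeneous polynomials of degree $d$ in $t$. They agree on the simplex, hence everywhere. Comparing the coefficients of $t_1\cdots t_d$, we get

$$\sum_\Pi T_\varphi(MZ+Y\Pi)=(d-1)!\sum_{i=1}^d g_\varphi(Mz+y_i) \tag{7}$$

for all $Y$ and all $M\in\mathcal M$.

Fix $v\in\mathbb R^n$. Let $D_i$ be the derivative in direction $v$ with respect to $y_i$, and let $\Delta_j$ be the derivative in direction $v$ with respect to the $j$-th column of $M$. We apply the operator $P(D,\Delta)$ to (7).

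On the left, let $\partial=(\partial_1,\dots,\partial_d)^\top$ collect the derivatives of $T_\varphi$ in direction $v$ with respect to the columns of its argument. By the chain rule, $D$ acts on the term indexed by $\Pi$ as $\Pi\partial$, and $\Delta$ acts as $Z\partial$. Since $P(\Pi\partial,Z\partial)=P(\partial,Z\partial)=0$, every term is annihilated.

On the $i$-th term of the right side, $D$ acts as $e_i\partial_v$ and $\Delta$ as $z\,\partial_v$, where $\partial_v$ differentiates $g_\varphi$ in direction $v$. By homogeneity and symmetry of $P$,

$$P(e_1,z)\sum_{i=1}^d(\partial_v^kg_\varphi)(Mz+y_i)=0 .$$

Taking all $y_i$ equal shows that $\partial_v^kg_\varphi\equiv0$ for every $v$. Hence $g_\varphi$ is a polynomial of degree less than $k$. As the support of $\varphi$ shrinks to the origin, $g_\varphi\to g$ in $L^1_{\rm loc}$. The polynomials of degree less than $k$ form a finite-dimensional, hence closed, subspace, which therefore contains $g$. ∎

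The passage to (7) is the polarization argument of Halmos [11]. Eliminating unknown functions by differentiation is a classical device in characterization problems [17].

Let $\kappa(Z,z)$ be the supremum of the degrees $k\ge0$ for which a rule at $z$ exists. At a visited pair $z=z_i$ it is infinite, and $g(X^+e_i)$ is unbiased for every feature. The next result describes all other pairs.

**Theorem 2 (Features at unvisited pairs).** *Suppose $z$ is not a column of $Z$. Then the features synthesizable at $z$ are exactly the polynomials of degree at most $\kappa(Z,z)$, and*

$$\kappa(Z,z)\le d!-1. \tag{8}$$

*Equality holds if the columns of $Z$ are distinct and lie on a line through $z$.*

*Proof.* Choose $\eta\in\mathbb R^p$ with $\eta^\top(z-z_i)\ne0$ for all $i$, and form the Galois resolvent

$$P(\alpha,\zeta)=\prod_\Pi\eta^\top(\zeta-Z\Pi\alpha).$$

It is symmetric in $\alpha$, and the factor with $\Pi=I$ vanishes at $\zeta=Z\alpha$. Thus $P$ is a relation of degree $d!$. Moreover,

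$$P(e_1,z)=\prod_{i=1}^d\big(\eta^\top(z-z_i)\big)^{(d-1)!}\ne0,$$

so Theorem 1 gives (8). Polynomials of degree at most $\kappa(Z,z)$ are synthesizable by definition. No other feature is, by the implication (ii) ⇒ (i) with $k=\kappa(Z,z)+1$.

For the last claim, let $d\ge2$ and $z_i=z+\tau_i\omega$ with distinct $\tau_i$. If $\mathbf 1^\top\alpha=1$, then $Z\Pi\alpha=z+(\tau^\top\Pi\alpha)\omega$. The $d!$ linear forms $\tau^\top\Pi\alpha$ are distinct, so they take distinct values for a dense set of such $\alpha$. Let $P$ be a relation of degree $d!-1$. For these $\alpha$, the univariate polynomial $t\mapsto P(\alpha,z+t\omega)$ has $d!$ roots by (5), and so it is zero. Setting $t=0$ and letting $\alpha\to e_1$ gives $P(e_1,z)=0$. Theorem 1 concludes the proof. ∎

In particular, Gaussian radial basis functions, sinusoids and rectified linear units admit no unbiased estimator at an unvisited pair, however long the dataset is. In contrast, five distinct collinear pairs handle every polynomial of degree up to $119$ anywhere on their line.

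The factorial has a simple origin. Permuting the entries of $\alpha$ changes the synthesized pair $Z\alpha$ but leaves the law of $\Psi\alpha$ unchanged. One weight vector thus provides up to $d!$ interpolation nodes with a common noise law. Permuted weights were used in a related way by Lei and Bickel [18] to construct exact tests in regression.

## IV. The Synthesis Degree of a Dataset

The LP needs constraints throughout the state-input space. We therefore study the *synthesis degree*

$$\kappa(Z)=\min_{z\in\mathbb R^p}\kappa(Z,z)$$

for the worst, the typical and the best datasets.

### A. Datasets Satisfying the Rank Condition

Set $\bar Z=\begin{bmatrix}Z\\ \mathbf 1^\top\end{bmatrix}$. Without its rows for the auxiliary input, which a rule does not need, the rank condition of [9] is

$$\operatorname{rank}\bar Z=p+1. \tag{9}$$

**Proposition 1.** *(i) If (9) fails, then $\kappa(Z)=0$.*

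*(ii) If (9) holds, then there is no nonzero relation of degree $d-p$, and $\kappa(Z)\ge d-p$.*

*(iii) For every $d\ge p+1$, the matrix $Z=[I_p\;\;0]$ satisfies (9) and has $\kappa(Z)=d-p$.*

*Proof.* (i) Take $(\eta,\epsilon)\ne0$ with $\eta^\top Z+\epsilon\mathbf 1^\top=0$. Then $P=\eta^\top\zeta+\epsilon s_1(\alpha)$ is a relation of degree one, and $P(e_1,z)=\eta^\top z+\epsilon$ is nonzero for some $z$.

(ii) Let $k=d-p$. Symmetric polynomials of degree at most $k$ are polynomials in $s_1,\dots,s_k$. A relation of degree $k$ can therefore be written as $F(\zeta,s_1(\alpha),\dots,s_k(\alpha))$, where the polynomial $F$ vanishes on the image of

$$\alpha\mapsto\big(Z\alpha,\,s_1(\alpha),\dots,s_k(\alpha)\big)\in\mathbb R^d .$$

Order the data so that the first $p+1$ columns of $\bar Z$ are independent. Take $\alpha$ equal to zero in these positions, with distinct nonzero entries in the other $k-1$. At this point the Jacobian is block triangular. One diagonal block consists of the first $p+1$ columns of $\bar Z$. The other is $(j\alpha_i^{j-1})$ for $2\le j\le k$ and $i>p+1$, a scaled Vandermonde matrix. Both are invertible, so the image contains an open set and $F=0$. Now apply Theorem 1.

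(iii) Let $P$ be the coefficient of $t^{d-p+1}$ in the power series

$$\frac{\prod_{i=1}^d(1-t\alpha_i)}{\prod_{j=1}^p(1-t\zeta_j)} .$$

At $\zeta=Z\alpha=(\alpha_1,\dots,\alpha_p)$, the series is a polynomial of degree at most $d-p$. Hence $P$ is a relation of degree $d-p+1$. At $\alpha=e_1$ and $\zeta=(2,0,\dots,0)$, the series is $(1-t)/(1-2t)$, so $P=2^{d-p}\ne0$. Thus $\kappa(Z)\le d-p$. Condition (9) clearly holds, and (ii) gives equality. ∎

Under (9), each additional transition therefore raises the guaranteed degree by one. The weights are found from the linear system (6), which involves only $Z$, $z$ and the nodes.

For quadratic features and $d\ge p+2$, three nodes suffice. Take $\alpha$ with $Z\alpha=z$ and $\mathbf 1^\top\alpha=1$, and a unit vector $\beta\in\ker\bar Z$. Give weight $\|\alpha\|_2^2$ to $\alpha$ and weight $(1-\|\alpha\|_2^2)/2$ to each of $\alpha\pm\beta$. The weights sum to one, every node produces the correct mean, and the weighted sum of the squared norms is

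$$\|\alpha\|_2^4+(1-\|\alpha\|_2^2)(1+\|\alpha\|_2^2)=1.$$

This is the familiar variance correction by a residual, and it removes the equal-norm requirement of [9].

Estimating noise cumulants from residuals, as in [13]–[15], does not yield Proposition 1(ii) in general. Suppose each of $p+1$ affinely independent pairs is visited twice. The residuals then have the same law under $\psi$ and $-\psi$, so they cannot estimate a third cumulant. Nevertheless, $\kappa(Z)\ge p+2\ge4$.

For a fixed degree, unbiasedness is compatible with the Monte Carlo rate that reinitialization would give.

**Proposition 2.** *Let $k\ge1$, $R,\delta>0$ and $d\ge2(p+k)$. Suppose that $z$ and all $z_i$ have norm at most $R$, and that $\bar Z\bar Z^\top\succeq\delta d\,I$. Then there is a rule of degree $k$ at $z$ such that (4) has variance at most $C/d$ whenever $\deg g\le k$ and $\mathbb E\|\psi\|_2^{2k}<\infty$. The constant $C$ depends only on $k,R,\delta,g,M$ and this moment.*

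*Proof.* Remove any set of at most $\delta d/(2R^2+2)$ columns from $\bar Z$. Since $\delta\le1$, at least $d/2$ columns remain, and their outer products sum to at least $(\delta d/2)I$. By the Cauchy–Binet formula, some $p+1$ of them have squared determinant at least $(\delta/2)^{p+1}$. Complete these to a block of $p+k$ remaining columns. Repeating the selection gives at least $\delta d/((2R^2+2)(p+k))$ disjoint blocks. All of them lie in a compact set of $p\times(p+k)$ matrices satisfying (9), and this set does not depend on $d$.

For any matrix $Z'$ in this set, Proposition 1(ii) shows that the functionals $P\mapsto P(\alpha,Z'\alpha)$, $\mathbf 1^\top\alpha=1$, span the dual of $\mathcal S_k$. Choose nodes that give a basis. They still give a basis on a compact neighborhood of $Z'$, where the solution of (6) is continuous in the data and in $z$. By a finite cover, every block has a rule whose size, nodes and weights are uniformly bounded. The block estimators are independent and have uniformly bounded variances. Their average is the required rule. ∎

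### B. Generic Datasets

For long datasets, the linear growth in Proposition 1(iii) is exceptional.

**Theorem 3 (Generic degree).** *For all $Z$ outside a proper algebraic subset of $\mathbb R^{p\times d}$,*

$$\kappa(Z)\ge\frac{(d!)^{1/p}}{d}-1 .$$

*Proof.* Let $\rho=(d!)^{1/p}/d$. We may assume $\rho>1$, and set $k=\lceil\rho\rceil-1$. By Theorem 1, it suffices to show that the linear map $P\mapsto P(\alpha,Z\alpha)$, from $\mathcal S_k$ to polynomials in $\alpha$, is injective. Its matrix is polynomial in $Z$. If it is injective for one $Z$, then some maximal minor is a nonzero polynomial, and the claim follows. We construct such a $Z$.

Split the factors $d,d-1,\dots,1$ into consecutive groups, closing each group as soon as its product reaches $\rho$. A closed group has product less than $\rho d$. After $j<p$ groups, the unused factors have product at least $d!/(\rho d)^j\ge\rho$. Hence $p$ groups can be closed. Denote their sizes by $b_j$ and their products by $N_j\ge\rho>k$.

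Choose disjoint sets $I_1,\dots,I_p\subseteq[d]$ with $|I_j|=b_j$. Let row $j$ of $Z$ have the entries $1,\dots,b_j$ on $I_j$ and zeros elsewhere.

Take $\alpha$ with entries linearly independent over $\mathbb Q$. The $j$-th coordinate of $Z\Pi\alpha$ determines, and is determined by, the ordered list of entries that $\Pi$ places on $I_j$. Thus, for any attained values of the first $j-1$ coordinates, the $j$-th coordinate takes exactly $N_j$ values.

A polynomial of degree at most $k$ that vanishes on such a set is zero. Indeed, view it as a polynomial in the last coordinate. It has $N_p>k$ roots above each attained value of the other coordinates, so all its coefficients vanish at those values, and induction on the number of coordinates applies.

By (5), every relation of degree $k$ thus satisfies $P(\alpha,\cdot)=0$ for a dense set of $\alpha$. Hence $P=0$. ∎

This argument cannot give a better exponent. Counting orbits of monomials shows that $\dim\mathcal S_k\ge\binom{k+d+p-1}{k}/d!$. The forms of degree $k$ in $\alpha$ have dimension $\binom{k+d-1}{k}$, and the ratio of the two binomial coefficients exceeds $(k/(d+p))^p$. Every dataset therefore has nonzero relations once $k\ge(d+p)(d!)^{1/p}$.

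### C. Shortest Datasets

The count above suggests that the exponent $1/p$ is the price of covering a $p$-dimensional space. However, Theorem 1 allows relations, provided that they vanish at $\alpha=e_1$. We now exploit this to approach the bound (8) at all pairs simultaneously. The data are placed so that, for a dense set of directions, many permutations of one weight vector synthesize collinear pairs.

**Lemma 1.** *Let $r=p-1$ and let $b,h\ge2$ be integers. Let the columns of $Z$ be $z_1=0$ and the $bh^r$ points $i\cdot(1,a)$, where $i\in[b]$ and $a\in[h]^r$. Then $\kappa(Z)\ge N-1$, where*

$$N=\frac{(b!)^{h^r}}{(h\,b^b)^{\,rh^{r-1}}}. \tag{10}$$

*Proof.* We may assume $N>1$. Take $\theta\in\mathbb R^r$ with entries algebraically independent over $\mathbb Q$, and define

$$\omega=(1,\theta),\qquad \nu_a=\prod_{j=1}^r\frac1{a_j-\theta_j}\quad(a\in[h]^r).$$

The numbers $\nu_a$ are linearly independent over $\mathbb Q$. Indeed, clearing denominators turns them into $\prod_j\prod_{l\in[h]\setminus\{a_j\}}(l-\theta_j)$. These integer polynomials in $\theta$ are linearly independent, since the one indexed by $a$ vanishes at every point of $[h]^r$ except $a$.

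Let $\beta$ have first entry zero and entry $\nu_ab^{i-1}$ in position $(a,i)$. For each $a$, choose a permutation $\sigma_a$ of $[b]$. Let $\Pi$ fix the first position and move position $(a,i)$ to $(a,\sigma_a(i))$. Then

$$Z\Pi\beta=\sum_a\nu_at_a\,(1,a),\qquad t_a=\sum_{i=1}^b\sigma_a(i)\,b^{i-1}. \tag{11}$$

The numbers $\sigma_a(i)-1$ are digits in base $b$. Hence $t_a$ takes $b!$ distinct values within a fixed range of $b^b$ consecutive integers, and we obtain $(b!)^{h^r}$ distinct arrays $(t_a)$.

The grid $[h]^r$ has $rh^{r-1}$ axis-parallel lines. The sum of $t_a$ along any one of them takes at most $hb^b$ values. By the pigeonhole principle, at least $N$ arrays have all their line sums in common.

Write the point (11) as $(\zeta_0,\dots,\zeta_r)$. For $j\in[r]$,

$$\zeta_j-\theta_j\zeta_0=\sum_at_a\prod_{j'\ne j}\frac1{a_{j'}-\theta_{j'}} .$$

The coefficient of $t_a$ does not depend on $a_j$, so the right side is determined by the line sums along axis $j$. The selected arrays therefore give points on one line $\zeta^*+\mathbb R\omega$. These points are distinct, because $\zeta_0=\sum_a\nu_at_a$ determines the integer array $(t_a)$.

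Now let $P$ be a relation of degree $k=\lceil N\rceil-1$, and set $\alpha=e_1+\epsilon\beta$ with $\epsilon\ne0$. Since $z_1=0$, we have $Z\Pi\alpha=\epsilon Z\Pi\beta$. By (5), the polynomial $P(\alpha,\cdot)$ vanishes at more than $k$ points of the line $\epsilon\zeta^*+\mathbb R\omega$. Hence

$$P(e_1+\epsilon\beta,\ \epsilon\zeta^*+\tau\omega)=0\qquad\forall\tau\in\mathbb R .$$

Letting $\epsilon\to0$ gives $P(e_1,\tau\omega)=0$. As $\tau$ and $\theta$ vary, the points $\tau(1,\theta)$ are dense in $\mathbb R^p$. Thus $P(e_1,z)=0$ for all $z$, and Theorem 1 gives $\kappa(Z)\ge k$. ∎

**Theorem 4 (Optimal degree).** *Fix $n,m\ge1$, and let $K(d)$ be the maximum of $\kappa(Z)$ over $Z\in\mathbb R^{p\times d}$. As $d\to\infty$,*

$$d\ln d-(p-1)\,d\ln\ln d-O(d)\;\le\;\ln K(d)\;<\;\ln d!\,,$$

*where the implied constant depends only on $p$. In particular, $K(d)=(d!)^{1-o(1)}$.*

*Proof.* The upper bound is (8). For the lower bound, take $d$ large and apply Lemma 1 with $h=\lceil\ln d\rceil$ and $b=\lfloor(d-1)/h^r\rfloor$. Pad the dataset to length $d$. This cannot decrease $\kappa$, since the nodes of a rule can be extended by zeros. From (10) and $\ln b!\ge b(\ln b-1)$,

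$$\ln N\ge bh^r(\ln b-1)-rh^{r-1}(\ln h+b\ln b).$$

Here $bh^r=d-O(h^r)$ and $\ln b=\ln d-r\ln\ln d+O(1)$. The subtracted term is $O(d)$, because $h^{r-1}b\ln b\le(d/h)\ln d\le d$. The claim follows. ∎

**Corollary 1.** *Fix $n,m\ge1$. As $k\to\infty$, the least length of a dataset (2) from which all polynomials of degree at most $k$ are synthesizable at every state-input pair is*

$$(1+o(1))\frac{\ln k}{\ln\ln k}.$$

*Proof.* By Theorem 1, this length is the least $d$ with $K(d)\ge k$. Invert $\ln K(d)=(1+o(1))\,d\ln d$. ∎

The dimensions of the system do not enter the leading term. To first order, covering the whole state-input space takes no more transitions than covering one unvisited pair. We stress that Theorems 2–4 concern bias only. Proposition 2 holds for fixed $k$, and we give no variance bound for degrees that grow with $d$.

## V. Conclusion

For affine systems with unknown i.i.d. noise, and transitions whose state-input pairs are independent of that noise, unbiased Bellman inequalities at unvisited pairs exist only for polynomial features. They can always be obtained as signed combinations of synthesized transitions. The attainable degree is $d-n-m$ for the worst datasets that satisfy the rank condition and, in fixed dimension, $(d!)^{1-o(1)}$ for the best ones. Three questions remain open: the exact exponent for generic data, which lies between $1/(n+m)$ and $1$, the least variance at high degree, and the case of a single trajectory.
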